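# How Log-Barrier Helps Agents Learn to Communicate

Claude

*Autonomous unpublished manuscript*

## Abstract

Emergent communication is usually trained by letting a sender and a receiver run policy gradient on a shared reward. Even in the Lewis signaling game, however, no policy gradient method was known to reach optimal communication in polynomial time. The obstacle is a continuum of suboptimal equilibria in which several states share one signal. We remove it by giving each agent the log-barrier on the Fisher information that Cesani, Papini and Restelli used for exploration in bandits. For every Lewis game with $N\ge3$ states, at least $N$ signals and any prior, we prove that all approximate second-order stationary points of the regularized objective are nearly optimal. With polynomially many signals, the same holds for every signaling game with a common win-or-lose reward. Entropy regularization does not have this property. We then show that the agents' own sampling noise carries them away from saddle points. As a result, two independent learners with bandit feedback reach success probability $1-\epsilon$ in $\widetilde{\mathcal O}(\epsilon^{-5})$ rounds, with polynomial dependence on the size of the game and none on the prior.

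## 1 Introduction

Signaling games [1, 2] are the basic model of how signals acquire meaning. A sender observes a state and emits a signal. A receiver observes only the signal and acts. Both are rewarded if the action suits the state. These games are also the standard test bed of emergent communication, where agents are commonly trained with REINFORCE and an entropy bonus [3, 4, 5].

Whether simple learners solve them is an old problem. Skyrms asked which simple mechanism ensures that perfect signaling emerges [7, Question 1.3]. Urn reinforcement succeeds with two equally likely states [6], but it fails with positive probability in larger games [7]. The replicator dynamics can also be trapped [8]. Ananthakrishnan et al. [9] recently observed that existing analyses of training dynamics usually give no rates and do not guarantee the optimal equilibrium. We address the following question.

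> Can two independent policy gradient learners, each seeing only its own input, output and reward, learn optimal communication in polynomial time?

We answer it positively with an idea from single-agent learning. Cesani, Papini and Restelli [10] enforce non-degeneracy of the Fisher information by adding its log-determinant to the objective. For a softmax policy, this is a log-barrier on the action probabilities. With one agent, it makes first-order stationary points nearly optimal. With two agents, such points are only approximate Nash equilibria and may transmit nothing. We show that the barrier also has a second-order effect. It keeps each agent responsive to its partner, and this turns the bad equilibria into strict saddle points.

**Contributions.**

- We prove that the regularized objective has no spurious second-order stationary points in Lewis games (Theorem 4.5). The minimal vocabulary suffices, and both agents use the same barrier weight.
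- The same theorem covers every win-or-lose signaling game, given a polynomially large vocabulary.
- We show that entropy regularization leaves local maxima that do no better than ignoring the signal (Proposition 3.1).
- We prove polynomial sample complexity and a last-iterate guarantee (Section 6). The algorithm uses no injected noise, restarts or shared randomness, and we assume no gaps in the prior.

All proofs are in Appendix B.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and for the operator norm of a matrix or multilinear form. The largest eigenvalue is $\mathrm{eig}_{\max}$. The letter $C$ denotes absolute constants that may change between occurrences, and $\widetilde{\mathcal O}$ hides logarithmic factors.

**Signaling games.** There are $N$ states, $M$ signals and $K$ actions. The prior $p$ and the reward matrix $U\in\{0,1\}^{N\times K}$ are unknown to the agents. In each round, a state $i\sim p$ is drawn, the sender draws a signal $j\sim S_i$, and the receiver draws an action $k\sim R_j$. Both receive $r=U_{ik}$. The *Lewis game* is the case $K=N$, $U=I$.

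**Assumption 2.1 (Non-trivial states).** Every state has positive probability, at least one winning action and at least one losing action.

**Policies.** The rows $S_i$ and $R_j$ are softmax distributions with logits $\theta^S_i\in\mathbb R^M$ and $\theta^R_j\in\mathbb R^K$. The vector $\theta$ collects all logits. Define

$$x_{ij}=p_iS_{ij},\qquad q_{ij}=\sum_kU_{ik}R_{jk},\qquad y_{jk}=\sum_iU_{ik}x_{ij},\qquad w_{ij}=x_{ij}q_{ij}.$$

Thus $w_{ij}$ is the probability of winning through state $i$ and signal $j$. The success probability is

$$J(\theta)=\sum_{i,j}w_{ij}=\sum_{j,k}R_{jk}y_{jk}.$$

Its supremum is $1$ whenever $M\ge N$.

## 3 Limitations of First-Order Guarantees and Entropy

**Limitations of first-order guarantees.** A common-reward game is a potential game. In potential games, log-barrier gradient play is known to reach approximate Nash equilibria [11]. This does not ensure communication. A sender who ignores the state and a receiver who always guesses the most likely state are in equilibrium. There are also *partial pooling* equilibria, in which some states share a signal while other signals are redundant [8].

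**Limitations of entropy.** The usual entropy bonus does not remove these traps.

**Proposition 3.1 (Spurious Maxima under Entropy).** Consider the Lewis game with $N,M\ge2$ and $p=(2,1,\dots,1)/(N+1)$. For every sufficiently small $\tau>0$, the objective

$$J+\tau\sum_i\mathrm{Ent}(S_i)+\tau\sum_j\mathrm{Ent}(R_j)$$

has a local maximum at which $J\le 2/(N+1)$.

At this maximum, the receiver's Fisher information is exponentially small in $1/\tau$. The receiver barely reacts to the sender, so the sender gains almost nothing by becoming more informative.

## 4 How Log-Barrier Helps Communication

**Spectral regularization.** If one logit of a softmax distribution $\pi$ is held fixed, the Fisher matrix of the others has determinant $\prod_a\pi(a)$ [10]. Adding this log-determinant for every row of both policies gives

$$\Phi(\theta)=J(\theta)+\mathcal B(\theta),\qquad \mathcal B(\theta)=\lambda\sum_{i,j}\log S_{ij}+\mu\sum_{j,k}\log R_{jk}.$$

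We write $H=\nabla^2\Phi$. From now on, Assumption 2.1 and the following assumption are in force.

**Assumption 4.1 (Vocabulary and weights).** We have $0<\lambda\le 1/(160M^3)$, and one of the following holds:

- **(L)** the game is a Lewis game, $M\ge N\ge3$, and $\mu=\lambda$;
- **(G)** $U$ is arbitrary, $M\ge25N^4K$, and $\mu=12N^2\lambda$.

In both cases $N,K\le M$, $\lambda\le\mu$ and $K\mu\le M\lambda\le1$. In case (G), signals of $4\log_2N+\log_2K+\mathcal O(1)$ bits suffice.

**Second-order geometry.** The barrier gives the Hessian a simple form at every point, stationary or not. Define

$$a_i=\frac{M\lambda+\sum_jw_{ij}}{p_i},\qquad b_j=K\mu+\sum_iw_{ij},$$

and the *effective weights*

$$\lambda_{ij}=x_{ij}(a_i-q_{ij}),\qquad \mu_{jk}=R_{jk}(b_j-y_{jk}).\tag{1}$$

For a direction $z=(u,v)$ in logit space, let $\tilde u_{ij}=u_{ij}-\sum_lS_{il}u_{il}$ and $\tilde v_{jk}=v_{jk}-\sum_lR_{jl}v_{jl}$.

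**Lemma 4.2 (Gradient and Hessian).** For all $\theta$, we have $\partial\Phi/\partial\theta^S_{ij}=\lambda-\lambda_{ij}$ and $\partial\Phi/\partial\theta^R_{jk}=\mu-\mu_{jk}$. Moreover,

$$z^\top Hz=2\sum_{i,j,k}U_{ik}\,x_{ij}\tilde u_{ij}\,R_{jk}\tilde v_{jk}-\sum_{i,j}\lambda_{ij}\tilde u_{ij}^2-\sum_{j,k}\mu_{jk}\tilde v_{jk}^2.\tag{2}$$

**Definition 4.3 (Stable point).** A parameter $\theta$ is *stable* if $\|\nabla\Phi(\theta)\|\le\lambda/20$ and $\mathrm{eig}_{\max}H(\theta)\le\lambda/20$.

**Lemma 4.4 (Transfer Inequality).** At a stable point, $\lambda_{ij}/\lambda$ and $\mu_{jk}/\mu$ lie in $[0.95,1.05]$, and

$$a_i>q_{ij},\qquad b_j>y_{jk},\qquad x_{ij}\ge\frac{0.95\lambda}{a_i},\qquad R_{jk}\ge\frac{0.95\mu}{b_j}.\tag{3}$$

Furthermore, all $\xi\in\mathbb R^{N\times M}$ and $\zeta\in\mathbb R^{M\times K}$ with zero row sums satisfy

$$2\sum_{i,j,k}U_{ik}\,\xi_{ij}\zeta_{jk}\le1.1\lambda\sum_{i,j}\Big(\frac{\xi_{ij}}{x_{ij}}\Big)^2+1.1\mu\sum_{j,k}\Big(\frac{\zeta_{jk}}{R_{jk}}\Big)^2.\tag{4}$$

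The matrices $\xi$ and $\zeta$ are simultaneous transfers of probability by the two agents. The left side of (4) is their joint gain and the right side is their cost. The lower bounds in (3) are the non-degeneracy enforced by the barrier. They limit the cost of moving probability even between choices that are rarely made.

**Theorem 4.5 (No Spurious Stable Points).** Every stable point satisfies

$$1-J(\theta)\le\begin{cases}40\,MN^2\lambda&\text{in case (L)},\\ 25\,NKM^2\lambda&\text{in case (G)}.\end{cases}$$

In both cases, $1-J(\theta)\le40M^3\lambda$ and $-\mathcal B(\theta)\le2M^2\lambda\log(2/\lambda)$.

For intuition, suppose a state of a Lewis game splits its probability as $(s,1-s)$ between two signals that no other state uses. The sender's barrier contributes the concave term $\lambda\log(s(1-s))$. The receiver plays each of the $N-1$ wrong actions with probability roughly inversely proportional to the signal's frequency. Its barrier therefore contributes the convex term $-(N-1)\lambda\log(s(1-s))$, which dominates for $N\ge3$.

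One of the two synonyms is thus abandoned. The barrier makes the receiver randomize on the freed signal, and a state that is currently misunderstood gains by adopting it.

## 5 Independent Log-Barrier Gradient Bandits

**The algorithm.** Each agent runs the Log-Barrier Stochastic Gradient Bandit update (LB-SGB) of [10], with one row of logits per input. After a round with outcome $(i_t,j_t,k_t,r_t)$, all rows are updated with learning rate $\alpha\in(0,1]$:

$$\theta^S_i\leftarrow\theta^S_i+\alpha\Big[r_t\,\mathbb I\{i=i_t\}(\mathbf e_{j_t}-S_i)+\lambda(\mathbf 1-MS_i)\Big],$$

$$\theta^R_j\leftarrow\theta^R_j+\alpha\Big[r_t\,\mathbb I\{j=j_t\}(\mathbf e_{k_t}-R_j)+\mu(\mathbf 1-KR_j)\Big].$$

The sender never sees the action, and the receiver never sees the state. Jointly, the updates read $\theta_{t+1}=\theta_t+\alpha\hat g_t$, where

$$\hat g=r\psi+\nabla\mathcal B,\qquad \psi=\nabla\log(S_{ij}R_{jk}).$$

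**Properties of the objective.** To leave a saddle point, the noise must have a component in the escape direction. Analyses of policy gradient usually assume this [15, 16]. Here it can be proved.

**Lemma 5.1 (Curvature Implies Noise).** The estimator $\hat g$ is unbiased, satisfies $\|\hat g\|\le3$, and is $2$-Lipschitz in $\theta$ for each outcome $(i,j,k)$. Also, $H\succeq-2I$. If a unit vector $z$ satisfies $z^\top Hz\ge\lambda/20$, then

$$\mathbb E\big[(z^\top\hat g)^2\big]\ge\tfrac14\,z^\top Hz.$$

The saddle points created by the barrier can have curvature as small as order $\lambda$. The next lemma, a form of non-uniform smoothness [17], shows that higher derivatives are then small too. Let

$$\gamma(\theta)=\max\{\lambda/20,\ \|\nabla\Phi(\theta)\|,\ \mathrm{eig}_{\max}H(\theta)\}.$$

**Lemma 5.2 (Non-uniform Smoothness).** There is an absolute constant $C_0\ge1$ such that, with $L=C_0M^2$, whenever $\|\theta'-\theta\|\le1/L$,

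$$\|H(\theta')\|\le L\gamma(\theta)\qquad\text{and}\qquad\|\nabla^3\Phi(\theta')\|\le L\gamma(\theta).$$

## 6 Convergence of Independent LB-SGB

### 6.1 Escaping Unstable Points

Set $\ell=4\log(1+16/\alpha)$, and define the radius $\rho>0$ by $\rho^2=\sqrt\alpha/(8L)$.

**Lemma 6.1 (Escape with Progress).** Suppose that $\sqrt\alpha\,\ell^2\le10^{-4}\lambda/L^2$ and that $\theta_0$ is not stable. Let $\nu$ be the first round with $\|\theta_\nu-\theta_0\|\ge\rho$. Then $\mathbb E\nu\le\ell/(\alpha\gamma(\theta_0))$, and

$$\mathbb E\,\Phi(\theta_\nu)-\Phi(\theta_0)\ge\kappa\,\mathbb E\nu,\qquad\text{where }\kappa=\frac{\alpha^{3/2}\lambda^2}{25600\,L\ell^2}.$$

The objective therefore grows at a definite average rate away from stable points. Since $\Phi\le1$, this cannot last long.

### 6.2 Sample Complexity

**Theorem 6.2 (Global Convergence).** For every initialization $\theta_0$, every $\alpha\in(0,1]$ and every $T\ge1$,

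$$\frac1T\sum_{t=0}^{T-1}\mathbb P(\theta_t\text{ is not stable})\le C\ell^2\left(\frac{M^2\,(1-\Phi(\theta_0))}{\alpha^{3/2}\lambda^2\,T}+\frac{M^4\sqrt\alpha}{\lambda}\right).\tag{5}$$

The same bound holds for the average probability that $J(\theta_t)<1-40M^3\lambda$.

The initialization enters only through

$$1-\Phi(\theta_0)\le1+2M^2\lambda\,(\log M+2\|\theta_0\|_\infty).$$

The agents may therefore start exactly at a saddle point or close to a pooling equilibrium. For uniform initial policies, $1-\Phi(0)\le2$.

**Corollary 6.3 (Sample Complexity).** Let $\epsilon,\delta\in(0,1)$, $\theta_0=0$ and $\lambda=\epsilon/(160M^3)$. There are $\alpha=\widetilde\Theta(\delta^2\lambda^2M^{-8})$ and

$$T_0=\widetilde{\mathcal O}\big(M^{29}\delta^{-4}\epsilon^{-5}\big),$$

depending only on $(M,\epsilon,\delta)$, such that for all $T\ge T_0$,

$$\frac1T\sum_{t=0}^{T-1}\mathbb P\big(J(\theta_t)<1-\epsilon\big)\le\delta.$$

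**Corollary 6.4 (Last Iterate).** With $\theta_0=0$, $\alpha=\lambda^8$ and $T=\lceil\lambda^{-15}\rceil$,

$$\mathbb E[1-J(\theta_T)]\le CM^3\lambda\log^2(1/\lambda).$$

In particular, the final policies have expected error at most $\epsilon$ after $\mathrm{poly}(M,1/\epsilon)$ rounds.

### 6.3 Discussion

Table 1 compares these results with earlier analyses. The exponent of $\epsilon$ in Corollary 6.3 equals that of the worst-case single-agent bound in [10], although that bound is in expectation and ours is at fixed confidence.

Our bounds are uniform over the prior and the reward matrix. Tied or very rare states do not affect them. The degree in $M$ is large, and we have not tried to optimize it.

**Table 1.** Guarantees for reinforcement and gradient dynamics.

| Reference | Dynamics | Games | Conclusion | Time |
|---|---|---|---|---|
| [6] | Urn reinforcement | Lewis, $N=M=2$, uniform prior | Optimal almost surely | Asymptotic |
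| [7] | Urn reinforcement | Lewis, uniform prior | Can be suboptimal | Asymptotic |
| [8] | Replicator | Lewis | Can be suboptimal | Asymptotic |
| [12, 13] | Selection–mutation | Lewis, two or three signals | Mutation can destabilize pooling | Asymptotic |
| [11] | Log-barrier, exact gradients | Potential games | Approximate Nash | Polynomial |
| **This work** | **Log-barrier, bandit feedback** | **Lewis, $M\ge N\ge3$, any prior** | **$\epsilon$-optimal** | **Polynomial** |
| **This work** | **Log-barrier, bandit feedback** | **Any win-or-lose game, $M\ge25N^4K$** | **$\epsilon$-optimal** | **Polynomial** |

## 7 Conclusion

A barrier on each agent's Fisher information removes the spurious local maxima of signaling games, and it lets independent policy gradient learn optimal communication in polynomial time. Our analysis is limited to tabular policies and deterministic win-or-lose rewards.

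Some condition on the vocabulary is to be expected, because maximizing $J$ for general $U$ and $M$ is the NP-hard maximum coverage problem. In Lewis games, our condition $M\ge N$ is necessary for perfect communication. In general games, we do not know how far $25N^4K$ can be reduced.

## Appendix A. Detailed Related Works

**Dynamics in signaling games.** The closest precursor of Theorem 4.5 is the work of Hofbauer and Huttegger [12, 13]. Their mutation term acts as a logarithmic barrier on population frequencies, and they found that it can destabilize pooling with two or three signals. Our barrier acts on each conditional distribution separately, and we make no claim about their dynamics in larger games.

Instability of mixing over messages, and deviations to unused messages, also appear in the long-run analysis of cheap talk in [24]. Convergence of first-order methods to equilibria of signaling games is studied in [25].

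**Other learning rules.** Trial-and-error and imitation rules can reach efficient signaling in the long run [22, 23], and [9] designs algorithms for the broader class of assistance games. With $M\ge N$, a purpose-built protocol is easy to give: the sender fixes an injective code and the receiver learns it. Our question concerns agents who both follow a generic gradient update.

**Barriers and saddle points.** Log-barrier policy gradient was analyzed in [18]. Its Fisher interpretation and the update we use are from [10]. Combining a landscape theorem with saddle escape follows [19], and escape through intrinsic noise goes back to [20, 14]. Spectral instability of mixed equilibria in potential games is studied in [21]. The proofs below do not invoke results from these papers.

## Appendix B. Proofs

### B.1 Proof for Section 3

**Proof of Proposition 3.1.** Let $\beta=1/(N+1)$. Let $\mathcal D$ be the set of sender policies within Frobenius distance $1/(4M)$ of the uniform policy. On $\mathcal D$, for all $j$ and all $i>1$,

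$$x_{1j}-x_{ij}\ge\frac{\beta}{M}\Big(2\cdot\frac34-\frac54\Big)=\frac{\beta}{4M}.$$

Hence $J\le\sum_jx_{1j}=2\beta$ on $\mathcal D$, whatever the receiver does. Maximizing the regularized objective over $R$ gives

$$F(S)=\tau\sum_j\log\sum_ie^{x_{ij}/\tau}+\tau\sum_i\mathrm{Ent}(S_i)=2\beta+\tau\Big(\sum_i\mathrm{Ent}(S_i)+E(S)\Big),$$

where $0\le E(S)\le MNe^{-\beta/(4M\tau)}$ on $\mathcal D$.

Entropy is $1$-strongly concave. On the relative boundary of $\mathcal D$, the sum of entropies is therefore at least $1/(32M^2)$ below its value at the center. For small $\tau$, it follows that $F$ attains its maximum over $\mathcal D$ in the relative interior. This maximizer and its optimal receiver form a local maximum. Both have full support, so they correspond to finite logits. ∎

### B.2 Proofs for Section 4

**Proof of Lemma 4.2.** Differentiating the softmax gives

$$\frac{\partial\Phi}{\partial\theta^S_{ij}}=w_{ij}+\lambda-S_{ij}\Big(\sum_lw_{il}+M\lambda\Big)=\lambda-\lambda_{ij}.$$

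The receiver's gradient is computed in the same way.

Let primes denote derivatives along $z$, and let $V_i=\sum_jS_{ij}\tilde u_{ij}^2$. Then

$$S_{ij}'=S_{ij}\tilde u_{ij},\qquad \tilde u_{ij}'=(\log S_{ij})''=-V_i,\qquad S_{ij}''=S_{ij}(\tilde u_{ij}^2-V_i).$$

The terms of $\Phi''$ in which both derivatives fall on sender row $i$ sum to

$$\sum_jw_{ij}(\tilde u_{ij}^2-V_i)-M\lambda V_i=\sum_j(w_{ij}-a_ix_{ij})\tilde u_{ij}^2=-\sum_j\lambda_{ij}\tilde u_{ij}^2.$$

Receiver row $j$ likewise contributes $-\sum_k\mu_{jk}\tilde v_{jk}^2$. The mixed terms are $2\sum_{i,j}p_iS_{ij}'q_{ij}'$, which is the first sum in (2). ∎

**Proof of Lemma 4.4.** The bounds on the effective weights follow from Lemma 4.2 and $\lambda\le\mu$. Together with (1), they give (3).

Take $u_{ij}=\xi_{ij}/x_{ij}$ and $v_{jk}=\zeta_{jk}/R_{jk}$. The zero row sums give $\tilde u=u$ and $\tilde v=v$. Substituting (2) into $z^\top Hz\le\lambda\|z\|^2/20$ gives (4). ∎

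**Proof of Theorem 4.5, case (L).** Here $q_{ij}=R_{ji}$ and $y_{ji}=x_{ij}$, so (1) becomes

$$a_ix_{ij}=w_{ij}+\lambda_{ij},\qquad b_jR_{ji}=w_{ij}+\mu_{ji}.\tag{6}$$

Call $(i,j)$ a *link* if $w_{ij}\ge10\lambda$. For a link, (6) gives $a_i\le1.105R_{ji}$ and $b_j\le1.105x_{ij}$. By (3), for all signals $l$ and actions $k$,

$$\frac1{x_{il}}\le\frac{1.2R_{ji}}{\lambda},\qquad\frac1{R_{jk}}\le\frac{1.2x_{ij}}{\lambda}.\tag{7}$$

*Step 1: no state has two links.* Suppose $(i,j)$ and $(i,j')$ are distinct links. Since $N\ge3$, there are two distinct actions $k_1,k_2\ne i$. Set

$$\xi_{ij}=1,\qquad\zeta_{ji}=\frac{\lambda}{x_{ij}^2},\qquad\zeta_{jk_1}=\zeta_{jk_2}=-\frac{\lambda}{2x_{ij}^2}.$$

Define the entries for $j'$ by the same formulas, with $x_{ij'}$ in place of $x_{ij}$ and all signs reversed. Set the remaining entries to zero. All row sums vanish.

Signal $j$ contributes $2\lambda/x_{ij}^2$ to the left side of (4). By (7) and $w_{ij}\ge10\lambda$, it contributes at most

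$$1.1\,(1+2\cdot0.6^2+0.1^2)\,\frac{\lambda}{x_{ij}^2}=1.903\,\frac{\lambda}{x_{ij}^2}$$

to the right side. The same holds for $j'$, which contradicts (4).

*Step 2: no signal has two links.* Suppose $(i,j)$ and $(i',j)$ are distinct links. Since $M\ge3$, there are two distinct signals $l_1,l_2\ne j$. Set

$$\zeta_{ji}=1,\qquad\xi_{ij}=\frac{\lambda}{R_{ji}^2},\qquad\xi_{il_1}=\xi_{il_2}=-\frac{\lambda}{2R_{ji}^2},$$

and define the entries for $i'$ in the same way with reversed signs. State $i$ contributes $2\lambda/R_{ji}^2$ to the left side of (4) and at most $1.903\lambda/R_{ji}^2$ to the right side. The same holds for $i'$, again a contradiction.

*Step 3: every state is nearly served.* The links form a matching. Fix a state $i$. If it has a link, let $j$ be the linked signal. Otherwise at most $N-1<M$ signals have links, and we let $j$ be a signal with none.

In both cases, no pair in row $i$ or column $j$ is a link, except possibly $(i,j)$. Writing $w=w_{ij}$, we get

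$$p_ia_i\le w+11M\lambda,\qquad b_j\le w+11N\lambda.$$

By (6), and because $(w+0.95\lambda)^2\ge\max\{w^2,\,3.8\lambda w\}$,

$$p_i=\frac{w}{S_{ij}R_{ji}}\le\frac{w(w+11M\lambda)(w+11N\lambda)}{(w+0.95\lambda)^2}\le w+11(M+N)\lambda+\frac{121}{3.8}MN\lambda.$$

Since $M+N\le2MN/3$, this gives $p_i\le\sum_lw_{il}+40MN\lambda$. Summing over $i$ proves the claim. ∎

**Proof of Theorem 4.5, case (G).**

*Step 1: some signal is free.* Call $j$ *busy* if $b_j\ge2K\mu$. For a busy signal, $\sum_ix_{ij}\ge b_j-K\mu\ge b_j/2$. Hence some state $i(j)$ has $x_{i(j)j}\ge b_j/(2N)$.

Suppose two distinct busy signals satisfy $i(j)=i(j')=i$. Choose actions $k,k'$ with $U_{ik}=1$ and $U_{ik'}=0$. Set

$$\xi_{ij}=1,\qquad\zeta_{jk}=-\zeta_{jk'}=\frac{\mu}{2b_j^2}.$$

Do the same for $j'$ with reversed signs, and set all other entries to zero. Signal $j$ contributes $\mu/b_j^2$ to the left side of (4). By (3) and $\mu=12N^2\lambda$, its contribution to the right side is at most

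$$\frac{4.4N^2\lambda+2.2\mu/1.9^2}{b_j^2}<\frac{0.98\,\mu}{b_j^2}.$$

The same holds for $j'$, which contradicts (4).

So at most $N<M$ signals are busy. On a signal that is not busy, (3) gives $R_{jk}\ge0.475/K$ for every $k$. Each state has a winning action, so $a_i>q_{ij}$ yields

$$a_i\ge0.475/K\qquad\text{for all }i.\tag{8}$$

*Step 2: heavy pairs rarely lose.* Call $(i,j)$ *heavy* if $w_{ij}\ge10M\lambda$. Fix a heavy pair and write $q=q_{ij}$. By (1), $a_i\le1.105q$. By (3), $1/x_{il}\le1.2q/\lambda$ for all $l$. Set

$$\xi_{il}=-\frac{(1-q)\lambda}{2q}\quad(l\ne j),\qquad\xi_{ij}=\frac{(M-1)(1-q)\lambda}{2q},\qquad\zeta_{jk}=R_{jk}(U_{ik}-q),$$

with all other rows zero. The row sums vanish, and $\sum_kU_{ik}\zeta_{jk}=q(1-q)$. The left side of (4) is therefore $(M-1)\lambda(1-q)^2$.

For the right side, we have $|\xi_{il}|/x_{il}\le0.6(1-q)$ for $l\ne j$, $\xi_{ij}/x_{ij}\le(1-q)/20$, and $|\zeta_{jk}|/R_{jk}\le1$. It is thus at most $0.4(M-1)\lambda(1-q)^2+1.1K\mu$. Hence

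$$(1-q)^2\le\frac{22N^2K}{M-1}<\frac1{N^2}.$$

*Step 3: every signal is nearly decoded.* Fix $j$. By Step 2, an action drawn from $R_j$ loses with probability less than $1/N$ in each state $i$ for which $(i,j)$ is heavy. By a union bound, some action $k^*$ wins in all these states.

For a pair that is not heavy, (1) and (8) give $x_{ij}=(w_{ij}+\lambda_{ij})/a_i\le24KM\lambda$. Using $b_j>y_{jk^*}$,

$$\sum_iw_{ij}=b_j-K\mu\ge\sum_ix_{ij}-24NKM\lambda-K\mu.$$

Summing over $j$ and using $K\mu\le M\lambda$ gives $1-J\le25NKM^2\lambda\le M^3\lambda$. ∎

**Proof of the bound on $\mathcal B$.** In both cases, (3) gives

$$S_{ij}\ge\frac{0.95\lambda}{1+M\lambda}\ge\frac\lambda2,\qquad R_{jk}\ge\frac{0.95\mu}{1+K\mu}\ge\frac\lambda2.$$

The total barrier weight is $NM\lambda+MK\mu\le2M^2\lambda$, and the bound follows. ∎

### B.3 Proofs for Section 5

**Proof of Lemma 5.1.** The score identity $\nabla J=\mathbb E[r\psi]$ gives unbiasedness. We have $\|\psi\|\le2$ and

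$$\|\nabla\mathcal B\|^2\le N(M\lambda)^2+M(K\mu)^2\le2M^3\lambda^2\le\lambda/80.$$

Hence $\|\hat g\|\le3$.

For a fixed outcome, the Jacobian $\nabla\hat g$ is block diagonal. Each block is $-(\operatorname{diag}\pi-\pi\pi^\top)$ for a policy row $\pi$, multiplied by a number in $[0,2]$. Thus $-2I\preceq\nabla\hat g\preceq0$, which gives the Lipschitz bound.

Differentiating the score identity gives $H=\mathbb E[r\psi\psi^\top]+\mathbb E[\nabla\hat g]$. Therefore

$$-2I\preceq H\preceq\mathbb E[r\psi\psi^\top].$$

Since $r^2=r$, the triangle inequality in $L^2$ yields

$$\sqrt{\mathbb E[(z^\top\hat g)^2]}\ge\sqrt{z^\top Hz}-\sqrt{\lambda/80}\ge\tfrac12\sqrt{z^\top Hz}.\qquad∎$$

**Proof of Lemma 5.2.** Let $h_0=\lambda+\|\nabla\Phi\|$ and $h=h_0+\|H\|$. Let $z=(u,v)$ be a unit vector. By Lemma 4.2,

$$\sum_j|\lambda_{ij}|\le Mh_0,\qquad\sum_k|\mu_{jk}|\le Mh_0.\tag{9}$$

We also have $|\tilde u_{ij}|\le2\|u_i\|$ and $V_i\le\|u_i\|^2$, and likewise for $v$.

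*Step 1: $h\le CM\gamma$.* Let $D(z)$ be the last two terms of (2). By (9), $|D(z)|\le4Mh_0$. Replacing $z$ by $\bar z=(u,-v)$ changes the sign of the first term of (2) and leaves $D$ unchanged. Thus

$$-z^\top Hz=\bar z^\top H\bar z-2D(z)\le\gamma+8Mh_0.$$

Since also $z^\top Hz\le\gamma$ and $h_0\le21\gamma$, the claim follows.

*Step 2: $\|\nabla^3\Phi\|\le CMh$.* Differentiating (2) along $z$ gives

$$\Phi'''=2\sum_{i,j}p_i\,(S_{ij}''q_{ij}'+S_{ij}'q_{ij}'')+D'.$$

The derivatives $\lambda_{ij}'$ and $\mu_{jk}'$ are coordinates of $-Hz$, and $\tilde u_{ij}'=-V_i$. Together with (9), this gives $|D'|\le CMh$.

Now let $P=\pi(A)$ be the probability of a set $A$ under a softmax row $\pi$ moving in direction $d$. Then

$$P'=\sum_{k\in A,\,l\notin A}\pi_k\pi_l(d_k-d_l),\qquad P''=\sum_{k\in A,\,l\notin A}\pi_k\pi_l(d_k-d_l)(\tilde d_k+\tilde d_l).$$

So $|P'|\le2P(1-P)\|d\|$ and $|P''|\le8P(1-P)\|d\|^2$. These bounds apply to both $S_{ij}$ and $q_{ij}$.

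Let $c_{ij}=p_iS_{ij}(1-S_{ij})q_{ij}(1-q_{ij})$. This is the mixed second derivative of $\Phi$ in the coordinate $\theta^S_{ij}$ and the direction $(U_{ik})_k$ of receiver row $j$. Hence $c_{ij}\le\sqrt K\|H\|$. The mixed terms of $\Phi'''$ are therefore bounded in absolute value by

$$32\sqrt K\,\|H\|\sum_{i,j}\big(\|u_i\|^2\|v_j\|+\|u_i\|\|v_j\|^2\big)\le64M\|H\|.$$

Thus $|\Phi'''|\le CMh$ in every unit direction. Polarization gives the operator norm bound.

*Step 3: nearby points.* Along a unit-speed segment, $h$ is Lipschitz and $|h'|\le\|H\|+\|\nabla^3\Phi\|\le CMh$ almost everywhere. By Grönwall's inequality, $h(\theta')\le e\,h(\theta)$ when $\|\theta'-\theta\|\le1/(CM)$. Steps 1 and 2 now prove the lemma for a large enough $C_0$. ∎

### B.4 Proofs for Section 6

We write $\mathbb E_t$ for expectation given the history up to $\theta_t$.

**Proof of Lemma 6.1.** Write $\gamma=\gamma(\theta_0)>\lambda/20$. The condition on $\alpha$ implies

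$$\rho\le\min\Big\{\frac1{2L},\ \frac1{20}\sqrt{\frac{\lambda}{80}}\Big\},\qquad3\alpha\le\frac1{2L},\qquad12\sqrt\alpha\le\frac18,$$

as well as

$$3\sqrt{\frac{\alpha\ell}{\gamma}}\le\frac\rho2,\qquad\frac92L\gamma\alpha\le\frac{\rho^2\gamma^2}{8\ell^2}.\tag{10}$$

In particular, all iterates up to and including round $\nu$ lie within distance $1/L$ of $\theta_0$, where Lemma 5.2 applies. Since $\theta_0$ is not stable, one of the following two cases holds.

*Case 1: $\gamma=\|\nabla\Phi(\theta_0)\|$.* Let $z=\nabla\Phi(\theta_0)/\gamma$. For $t<\nu$,

$$z^\top\nabla\Phi(\theta_t)\ge\gamma-L\gamma\rho\ge\gamma/2.$$

Until round $\nu$, the process $z^\top(\theta_t-\theta_0)$ is at most $1$ and has drift at least $\alpha\gamma/2$. Stopping at $\min\{\nu,n\}$ and letting $n\to\infty$ gives $\mathbb E\nu\le2/(\alpha\gamma)\le\ell/(\alpha\gamma)$.

*Case 2: $\gamma=\mathrm{eig}_{\max}H(\theta_0)$.* Let $z$ be a corresponding unit eigenvector, and define

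$$Y_t=z^\top(\theta_t-\theta_0)+\frac{z^\top\nabla\Phi(\theta_0)}{\gamma},\qquad\sigma^2=\mathbb E[(z^\top\hat g_0)^2],\qquad s^2=\frac{\alpha\sigma^2}{\gamma}.$$

Then $|Y_t|\le2$ for $t\le\nu$. By Lemma 5.1, $\sigma^2\ge\gamma/4$. It follows that $s\ge\sqrt\alpha/2$ and $\rho\le\sigma/20$.

Fix $t<\nu$, and let $\Delta=Y_{t+1}-Y_t=\alpha z^\top\hat g_t$, so that $|\Delta|\le3\alpha$. A Taylor expansion of the gradient at $\theta_0$ gives

$$\mathbb E_t\Delta=\alpha\gamma(Y_t+e_t),\qquad|e_t|\le L\rho^2/2\le s/8.$$

Between $\theta_0$ and $\theta_t$, the probability of each outcome changes by a factor in $[e^{-2\rho},e^{2\rho}]$, because $\|\psi\|\le2$. The value of $\hat g$ on each outcome changes by at most $2\rho$. Hence

$$e^{-\rho}(\sigma-2\rho)\le\sqrt{\mathbb E_t[(z^\top\hat g_t)^2]}\le e^{\rho}(\sigma+2\rho).$$

Since $\rho\le\min\{1,\sigma\}/20$, we get $\mathbb E_t\Delta^2=m\,\alpha\gamma s^2$ for some $m\in[1/2,2]$.

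Let $f(y)=\log(s^2+y^2)$. It satisfies

$$|f'|\le\frac1s,\qquad f''(y)=\frac{2(s^2-y^2)}{(s^2+y^2)^2},\qquad|f'''|\le\frac6{s^3}.$$

With $\omega=Y_t^2/(s^2+Y_t^2)\in[0,1]$, Taylor's theorem gives

$$\frac{\mathbb E_tf(Y_{t+1})-f(Y_t)}{\alpha\gamma}\ge\big[2\omega+m(1-\omega)(1-2\omega)\big]-\frac{|e_t|}{s}-\frac{3m\alpha}{s}.$$

The bracket is affine in $m$. It equals $\frac12+\frac\omega2+\omega^2$ at $m=\frac12$ and $1+(1-2\omega)^2$ at $m=2$, so it is at least $\frac12$. The two subtracted terms total at most $\frac18+12\sqrt\alpha\le\frac14$.

Thus $f(Y_t)$ has drift at least $\alpha\gamma/4$ before round $\nu$. Its total increase is at most $\log(1+4/s^2)\le\ell/4$. Stopping as in Case 1 gives $\mathbb E\nu\le\ell/(\alpha\gamma)$.

*Progress.* In either case, let $G=\mathbb E\sum_{t<\nu}\|\nabla\Phi(\theta_t)\|^2$. Split $\theta_\nu-\theta_0$ into its drift and a martingale whose increments have conditional second moment at most $9\alpha^2$. Cauchy–Schwarz and orthogonality of martingale increments give

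$$\rho\le\mathbb E\|\theta_\nu-\theta_0\|\le\alpha\sqrt{G\,\mathbb E\nu}+3\alpha\sqrt{\mathbb E\nu}.$$

The last term is at most $\rho/2$ by (10). Therefore

$$G\ge\frac{\rho^2\,\mathbb E\nu}{4(\alpha\,\mathbb E\nu)^2}\ge\frac{\rho^2\gamma^2}{4\ell^2}\,\mathbb E\nu.$$

For $t<\nu$, Lemmas 5.1 and 5.2 give

$$\mathbb E_t\Phi(\theta_{t+1})-\Phi(\theta_t)\ge\alpha\|\nabla\Phi(\theta_t)\|^2-\tfrac92L\gamma\alpha^2.\tag{11}$$

The increments of $\Phi(\theta_t)$ are bounded and $\mathbb E\nu<\infty$, so we may sum (11) up to $\nu$. Using (10),

$$\mathbb E\,\Phi(\theta_\nu)-\Phi(\theta_0)\ge\frac{\alpha\rho^2\gamma^2}{8\ell^2}\,\mathbb E\nu\ge\kappa\,\mathbb E\nu.\qquad∎$$

**Proof of Theorem 6.2.** If the condition on $\alpha$ in Lemma 6.1 fails, then the second term of (5) exceeds $1$ for a large enough $C$. We may therefore assume that it holds.

Split time into segments, starting from $t_0=0$.

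- If $\theta_{t_n}$ is stable, set $t_{n+1}=t_n+1$. As in (11), now with $\gamma=\lambda/20$, the conditional expected change of $\Phi$ is at least $-L\lambda\alpha^2$.
- Otherwise, let $t_{n+1}$ be the first later round at distance at least $\rho$ from $\theta_{t_n}$, and call this an *escape segment*. By the strong Markov property and Lemma 6.1, the conditional expected change of $\Phi$ is at least $\kappa$ times the conditional expected length.

At most $T$ segments start before round $T$, and whether a segment does so is known when it starts. The changes of $\Phi$ over these segments telescope to at most $1-\Phi(\theta_0)$. Let $Z$ be the total length of the escape segments among them. Then

$$\kappa\,\mathbb EZ\le1-\Phi(\theta_0)+TL\lambda\alpha^2.$$

Every round $t<T$ at which $\theta_t$ is not stable belongs to one of these escape segments. Dividing by $\kappa T$ and substituting $L=C_0M^2$ proves (5). The statement about $J$ follows from Theorem 4.5. ∎

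**Proof of Corollary 6.3.** With this $\lambda$, stable points satisfy $J\ge1-\epsilon$. Choosing $\sqrt\alpha=\widetilde\Theta(\delta\lambda M^{-4})$ makes the second term of (5) at most $\delta/2$. Since $1-\Phi(0)\le2$, the first term is at most $\delta/2$ for all $T\ge T_0$, where

$$T_0=\frac{CM^2\ell^2}{\delta\,\alpha^{3/2}\lambda^2}=\widetilde{\mathcal O}\big(M^{14}\delta^{-4}\lambda^{-5}\big)=\widetilde{\mathcal O}\big(M^{29}\delta^{-4}\epsilon^{-5}\big).\qquad∎$$

**Proof of Corollary 6.4.** Let $t^*$ be the first round at which $\theta_t$ is stable. The probability that $t^*\ge T$ is at most the left side of (5). For the stated parameters, this is at most $CM^2\lambda\log^2(1/\lambda)$.

Let $W_t=1-\Phi(\theta_t)$, so that $W_t\ge1-J(\theta_t)$. Since $H\succeq-2I$ and $\|\hat g\|\le3$, we have $\mathbb E_tW_{t+1}\le W_t+9\alpha^2$. Applying this from round $t^*$ onward and using Theorem 4.5 at $t^*$,

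$$\mathbb E[1-J(\theta_T)]\le\mathbb P(t^*\ge T)+40M^3\lambda+2M^2\lambda\log(2/\lambda)+9\alpha^2T.$$

Finally, $\alpha^2T\le2\lambda$, which proves the bound. ∎
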